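\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Admissible minimax estimation of a probability\\ in inverse binomial sampling under normalized\\ linear-linear, inverse-linear and related losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A success probability $p$ is to be estimated from Bernoulli trials that are observed until $r\geq2$ successes have occurred. For normalized linear-linear and inverse-linear loss with slopes $a$ and $b$, Mendo gave estimators whose risk stays below its limit as $p\to0$. For each $r$, these are minimax for just one value of $a/b$. Here it is proved that the generalized Bayes estimator for the prior $\mathrm dp/p$ has the same guarantee, and that it is exactly minimax and admissible for all $a,b>0$ and all $r\geq2$. Under a growth condition, this extends to every convex loss that is linear for overestimation or has a concave derivative. It is also shown that, for convex loss, any multiple of the unbiased estimator has a risk that is monotone in $p$, which settles a conjecture of Mendo on mean absolute error. The factor by which the earlier guaranteed risks are reduced is unbounded as $a/b$ varies, and its limit for large $r$ is computed.

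\emph{Keywords:} Sequential estimation, Inverse binomial sampling, Asymmetric loss function, Minimax estimator, Admissibility.
\end{abstract}

\section{Motivation and loss functions}
\label{sec:motiv}

In \emph{inverse binomial sampling} \citep{Haldane45}, independent trials with success probability $p\in(0,1)$ are run up to the $r$-th success, and $p$ is estimated from the number of trials $N$. The method is used when accuracy is specified relative to $p$, that is, through a \emph{risk} $\eta(p)=\E[L(\hat p/p)]$. Since $r$ has to be fixed without knowing $p$, the cost of the experiment is governed by $\sup_p\eta(p)$. One would therefore like the estimator to be \emph{minimax}, so that this supremum is as small as possible. It should also be \emph{admissible}, so that no competitor does as well for all $p$ and better for some.

Two loss functions that treat underestimation and overestimation differently are the \emph{linear-linear} loss
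\begin{equation}
\label{eq:ll}
L(x)=a(1-x)_++b(x-1)_+
\end{equation}
and the \emph{inverse-linear} loss
\begin{equation}
\label{eq:il}
L(x)=a(1/x-1)_++b(x-1)_+,
\end{equation}
where $t_+=\max\{t,0\}$ and the slopes $a,b\geq0$ are not both zero.

Bounds that hold for all $p$ have mostly been obtained for one loss at a time. \citet{Mikulski76} treat squared error, and \citet{Mendo09} absolute error. \citet{MendoHernando10} determine the best confidence that can be guaranteed for a relative interval. The starting point of the present work is \citet[theorems 1 and 2]{Mendo10}, where the inequality $\eta(p)<\lim_{q\to0}\eta(q)$ is proved for $(r-1)/(N-1)$ under \eqref{eq:ll}, and for $\tilde\Omega/N$ under \eqref{eq:il}, with a specific $\tilde\Omega\in[r-1,r]$. Each of these estimators is minimax for a single value of $a/b$. For general losses, \citet{Mendo12} finds the least possible value of $\limsup_{p\to0}\eta(p)$. That paper gives minimax estimators for squared error and for losses that are constant on a sufficiently wide interval, and conjectures one for absolute error.

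\citet{Huber17} takes a different route. He observes that if $R$ is the sum of $N$ independent standard exponential variables, then $pR$ is gamma distributed with shape $r$ for every $p$. A randomized estimator $\Omega/R$ thus has constant risk, and by the lower bound of \citet{Mendo12} the best choice of $\Omega$ makes it minimax. It is not admissible, as it can exceed $1$. To the author's knowledge, no estimator has been shown to be both minimax and admissible under \eqref{eq:ll} or \eqref{eq:il}, even for $a=b$.

This paper gives such an estimator for all $a,b>0$. It is the Bayes rule for the scale-invariant prior restricted to $(0,1)$. Analogous rules are known to be minimax in location and scale families with a restricted parameter \citep{Farrell64,Kubokawa04,Marchand05}. The negative binomial family is not of that type, and a separate argument is needed. Section~\ref{sec:res} states the results. Section~\ref{sec:disc} relates them to earlier work and quantifies the gain. All proofs are in Section~\ref{sec:proofs}.

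\section{Main results}
\label{sec:res}

Throughout, $r\geq2$ and $k=r-1$. Estimators take positive values. Minimaxity and admissibility refer to all estimators, randomized or not, under inverse binomial sampling with the given $r$. A nonrandomized estimator based on the sufficient statistic $N$ is written as $\hat p=g_{N-1}$, for a sequence $(g_m)_{m\geq k}$. The symbol $G_j$ stands for a gamma variable with shape $j$ and unit scale, and $\gamma(j,u)=P[G_j\leq u]$. For $m\geq k$, $B_m$ is a beta variable with parameters $k$ and $m-k+1$.

Let $\mathcal C$ be the class of convex functions $L:(0,\infty)\to[0,\infty)$, not identically zero, such that $L(1)=0$ and
\begin{equation}
\label{eq:growth}
L(x)\leq C(x^{-K}+x^{K'})\qquad\text{for some } C>0,\ K\geq0,\ 0\leq K'<r.
\end{equation}
The right derivative is denoted by $L'$. A loss in $\mathcal C$ is called \emph{two-sided} if it vanishes only at $1$. The functions \eqref{eq:ll} and \eqref{eq:il} are in $\mathcal C$, and they are two-sided when $a,b>0$. By \citet[theorem 1]{Mendo12}, if $L\in\mathcal C$ and $mg_m\to\Omega\in(0,\infty)$, then
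\begin{equation}
\label{eq:limit}
\lim_{p\to0}\eta(p)=\bar\eta(\Omega),\qquad\text{where}\quad\bar\eta(\Omega)=\E[L(\Omega/G_r)].
\end{equation}

The first result shows that a risk guarantee does not require any special choice of $\Omega$.

\begin{theorem}
\label{th:mono}
Let $L\in\mathcal C$ and $\Omega>0$. Assume either that $d=-1$, or that $d\in[-1,0]$ and $L(1/y)$ is convex in $y$. Then the risk of $\hat p=\Omega/(N+d)$ is nonincreasing in $p$, and
\begin{equation}
\label{eq:mono}
\eta(p)<\bar\eta(\Omega)\qquad\text{for all }p\in(0,1).
\end{equation}
For the loss \eqref{eq:il} with $a,b>0$ the range of $d$ is exact: if $d>-r$ and $d\notin[-1,0]$, then for each $p$ there is an $\Omega$ such that $\eta(p)>\bar\eta(\Omega)$.
\end{theorem}

For \eqref{eq:il}, $L(1/y)$ is convex. Thus the two theorems of \citet{Mendo10} are the cases $(\Omega,d)=(r-1,-1)$ and $(\Omega,d)=(\tilde\Omega,0)$ of \eqref{eq:mono}.

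Consider next the improper prior $\mathrm dp/p$ on $(0,1)$. Given $N=m+1$, the posterior expected loss of an estimate $g$ is proportional to $\E[B_mL(g/B_m)]$. It is minimized when
\begin{equation}
\label{eq:bayes}
\E[L'(g/B_m)]=0.
\end{equation}

\begin{proposition}
\label{pr:def}
For two-sided $L\in\mathcal C$, the function $\bar\eta$ has a unique minimizer $\Omega^*$, and \eqref{eq:bayes} has a unique solution $g^*_m$. The sequence $(g_m^*)$ lies in $(0,1)$, is strictly decreasing, and satisfies $mg^*_m\to\Omega^*$.
\end{proposition}

Let $\eta^*=\bar\eta(\Omega^*)$ and $\hat p^*=g^*_{N-1}$. In terms of the normalized incomplete beta function $I_x(\cdot,\cdot)$, the estimator $\hat p^*$ for the loss \eqref{eq:ll} is the beta quantile defined by
\begin{equation}
\label{eq:estll}
I_{\hat p^*}(r-1,N-r+1)=\frac a{a+b},
\end{equation}
and for the loss \eqref{eq:il} it is the solution of
\begin{equation}
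\label{eq:estil}
\frac{N(N+1)}{r(r-1)}\,(\hat p^*)^2=\frac ab\cdot\frac{1-I_{\hat p^*}(r+1,N-r+1)}{I_{\hat p^*}(r-1,N-r+1)}.
\end{equation}
The following is the main result of the paper.

\begin{theorem}
\label{th:main}
Let $L\in\mathcal C$ be two-sided. Then $\hat p^*$ is admissible, and every estimator has $\sup_p\eta(p)\geq\eta^*$. Assume in addition that one of these conditions holds:
\begin{itemize}
\item[(A)] $L(x)=b(x-1)$ for $x\geq1$, with $b>0$;
\item[(B)] $L'$ is concave.
\end{itemize}
Then the risk of $\hat p^*$ satisfies
\begin{equation}
\label{eq:main}
\eta(p)<\eta^*=\lim_{q\to0}\eta(q)\qquad\text{for all }p\in(0,1).
\end{equation}
In particular, for all $a,b>0$ and $r\geq2$, the estimators \eqref{eq:estll} and \eqref{eq:estil} are admissible and minimax under \eqref{eq:ll} and \eqref{eq:il} respectively.
\end{theorem}

Condition (A) places no further restriction on the penalty for underestimation. Condition (B) covers, for example, $x-1-\log x$, $x\log x-x+1$, $x+1/x-2$ and, for $r\geq3$, $(x-1)^2$. If admissibility is not required, neither condition is needed, because Theorem~\ref{th:mono} and the lower bound in Theorem~\ref{th:main} give the following.

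\begin{corollary}
\label{co:simple}
For every two-sided $L\in\mathcal C$, the estimator $\Omega^*/(N-1)$ has $\eta(p)<\eta^*$ for all $p$, and is minimax. Under \eqref{eq:il} with $a,b>0$, the same holds for $\Omega^*/(N+d)$ with any $d\in[-1,0]$.
\end{corollary}

\section{Discussion and further properties}
\label{sec:disc}

\subsection{Significance and relation to earlier work}

The value $\eta^*$ is the one that \citet{Mendo10} uses as a benchmark for \eqref{eq:ll} and \eqref{eq:il}, and it can be computed from the formulas given there. Its role as a lower bound is due to \citet[theorem 3]{Mendo12}, under somewhat different assumptions on $L$; here that bound is a by-product of the admissibility proof. For $L(x)=|x-1|$, Corollary~\ref{co:simple} proves the conjecture in \citet[section 4.2]{Mendo12}.

For $d=-1$, the non-strict form of \eqref{eq:mono} can also be deduced from the construction of \citet{Huber17} and Jensen's inequality, since $\E[1/R\mid N]=1/(N-1)$. Removing the randomization in this way does not secure admissibility. Indeed, $\Omega^*/(N-1)$ exceeds $1$ with positive probability whenever $\Omega^*>r-1$, and it is then improved by truncation. This happens, for instance, under \eqref{eq:il} with $a=b$ \citep[lemma 6]{Mendo10}.

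The proofs start from a discrete counterpart of the integral expression for risk differences of \citet{Kubokawa94}. As in that method, minimaxity follows quickly when $mg^*_m$ increases with $m$, which is the case under (B). Under \eqref{eq:ll} and \eqref{eq:il} this monotonicity is not available for all $a/b$. The main work is to replace it by separate bounds for underestimation and overestimation (Lemmas~\ref{le:under} and~\ref{le:over}). Admissibility is obtained by the method of \citet{Blyth51}. Whether $\hat p^*$ is minimax for every two-sided $L\in\mathcal C$ is left open.

\subsection{Comparison with previous estimators}

Let $\tilde\eta$ be the risk guaranteed by \citet{Mendo10}, namely $\bar\eta(r-1)$ for \eqref{eq:ll} and $\bar\eta(\tilde\Omega)$ for \eqref{eq:il}. That paper shows that $\tilde\eta/\eta^*\to1$ as $r\to\infty$ if $a=b$. For unequal slopes the gap persists.

\begin{proposition}
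\label{pr:gain}
Consider \eqref{eq:ll} or \eqref{eq:il} with $a,b>0$. For fixed $r$, the ratio $\tilde\eta/\eta^*$ tends to infinity as $a/b\to0$ and as $a/b\to\infty$. For fixed $a$ and $b$, with $\zeta$ the standard normal quantile of order $a/(a+b)$,
\[
\lim_{r\to\infty}\sqrt r\,\tilde\eta=\frac{a+b}{\sqrt{2\pi}},\qquad
\lim_{r\to\infty}\sqrt r\,\eta^*=\frac{a+b}{\sqrt{2\pi}}\exp(-\zeta^2/2).
\]
\end{proposition}

Consequently, as the prescribed risk tends to $0$, using $\hat p^*$ divides the required $r$, and with it the average sample size $r/p$, by a factor that tends to $\exp(\zeta^2)$. For $a/b=10$ this factor is about $5.9$.

\section{Proofs}
\label{sec:proofs}

Let $F_m$ and $\beta_m$ be the distribution function and density of $B_m$, and let $\bar F_m=1-F_m$. For $q\in(0,1)$,
\[
F_m(q)=P[\Bin(m,q)\geq k],\qquad \beta_m(q)=k\binom mk q^{k-1}(1-q)^{m-k},
\]
where $\Bin(m,q)$ is a binomial variable. Set $F_{k-1}=\beta_{k-1}=0$. The probability that $N=m+1$ is $f_m(p)=\binom mkp^{k+1}(1-p)^{m-k}$. Direct calculation gives, for $m\geq k$,
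\begin{align}
\label{eq:id1}
kf_m(q)/q&=q\beta_m(q)=m\,(F_m(q)-F_{m-1}(q)),\\
\label{eq:id2}
kf_m'(q)&=q\,((m+1)\beta_m(q)-m\beta_{m-1}(q)).
\end{align}

The density of $mB_m$ converges pointwise to that of $G_k$. It is at most $e^k$ times the latter, because $(1-u/m)^{m-k}\leq e^{k-u}$ for $0<u<m$. Moreover, convexity gives $-2L(x/2)\leq xL'(x)\leq L(2x)$, so that $x|L'(x)|$ also obeys a bound of the form \eqref{eq:growth}. These facts justify, by dominated convergence, the limits and derivatives of expectations taken below.

\begin{lemma}
\label{le:identity}
Let $L\in\mathcal C$, $g_m>0$ and $mg_m\to\Omega\in(0,\infty)$. The risk of $g_{N-1}$ satisfies
\begin{equation}
\label{eq:identity}
k(\bar\eta(\Omega)-\eta(p))=\sum_{m=k}^\infty T_m,\qquad T_m=\int_0^p\beta_m(q)t_m(q)\diff q,
\end{equation}
where
\begin{equation}
\label{eq:t}
t_m(q)=(m+1)q\,[L(g_{m+1}/q)-L(g_m/q)]+g_mL'(g_m/q).
\end{equation}
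\end{lemma}

\begin{proof}
Let $H_m=m\int_0^pq\beta_{m-1}(q)L(g_m/q)\diff q$. Then $H_k=0$ and $H_m\to\E[G_kL(\Omega/G_k)]=k\bar\eta(\Omega)$. The function $kf_m(q)L(g_m/q)$ is locally absolutely continuous, and tends to $0$ with $q$ by \eqref{eq:growth}. Integrating its derivative over $(0,p)$, with the help of \eqref{eq:id1} and \eqref{eq:id2}, yields
\[
kf_m(p)L(g_m/p)=H_{m+1}-H_m-T_m.
\]
Summation over $m$ gives \eqref{eq:identity}.
\end{proof}

With $\Delta_m=(m+1)g_{m+1}-mg_m$, convexity of $L$ implies that
\begin{equation}
\label{eq:tangent}
t_m(q)\geq\Delta_mL'(g_m/q),
\end{equation}
and equality requires $L$ to be affine between $g_{m+1}/q$ and $g_m/q$. Strict inequalities will be derived from the next observation.

\begin{lemma}
\label{le:strict}
Let $L\in\mathcal C$ and $p\in(0,1)$, and let $g_m$ decrease strictly to $0$. It is impossible that, for all $m$ and almost all $q\in(0,p)$, the function $L$ has one of the forms $c+c'x$ or $c+c'/x$ on $[g_{m+1}/q,g_m/q]$.
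\end{lemma}

\begin{proof}
Given $x>0$, take $m$ with $g_m/x<p$. For every $q\in(g_{m+1}/x,g_m/x)$, the point $x$ is interior to $[g_{m+1}/q,g_m/q]$. Thus $L$ would have one of the two forms near every point. It would then be analytic, and have a single such form on $(0,\infty)$. But a nonnegative function of either form that vanishes at $1$ is identically zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
Here $g_m=\Omega/(m+1+d)$, so $\Delta_m\geq0$, with equality if $d=-1$. Put $x=g_m/q$ and $x'=g_{m+1}/q$. If $d=-1$ or $L'(x)\geq0$, then $t_m(q)\geq0$ by \eqref{eq:tangent}. Otherwise $L'(x)<0$ and $L(1/y)$ is convex. The latter gives $L(x')-L(x)\geq xL'(x)(1-x/x')$, and hence
\[
t_m(q)\geq\frac{d}{m+1+d}\,g_mL'(x)\geq0.
\]
By \eqref{eq:identity}, $\eta$ is therefore nonincreasing and at most $\bar\eta(\Omega)$. In both cases $t_m(q)=0$ forces $L$ to be affine in its argument, or in the reciprocal of its argument, on $[x',x]$. Thus \eqref{eq:mono} follows from Lemma~\ref{le:strict}.

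For the last assertion, recall that $\E[1/(N-1)]=p/(r-1)$ and $\E[N]=r/p$. If $d<-1$, then $\eta(p)/\bar\eta(\Omega)$ tends to $(r-1)\E[1/(N+d)]/p>1$ as $\Omega\to\infty$. If $d>0$, it tends to $(r+dp)/r>1$ as $\Omega\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:def}]
The function $\Phi_m(g)=\E[L'(g/B_m)]$ is continuous and nondecreasing, with $\Phi_m(0+)=L'(0+)<0<\Phi_m(1)$. It is strictly increasing on $(0,1]$, since $L'(g/B_m)<0<L'(g'/B_m)$ when $g<B_m<g'$. Hence it has a unique zero $g_m^*$, which lies in $(0,1)$. Likewise, $k\bar\eta'(\Omega)=\E[L'(\Omega/G_k)]$ is continuous, strictly increasing and changes sign, which determines $\Omega^*$. As $\Phi_m(\Omega/m)\to k\bar\eta'(\Omega)$ for each $\Omega$, it follows that $mg^*_m\to\Omega^*$.

Finally, $\beta_{m+1}(q)$ is proportional to $(1-q)\beta_m(q)$. In view of \eqref{eq:bayes}, $\Phi_{m+1}(g^*_m)$ is thus a positive multiple of $\E[(g_m^*-B_m)L'(g_m^*/B_m)]>0$. Therefore $g^*_{m+1}<g^*_m$.
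\end{proof}

The next two lemmas are standard sign-change results; see \citet{Whitt85} for the underlying ordering and \citet{Arab21} for stronger comparisons of beta distributions. Short proofs are included for completeness.

\begin{lemma}
\label{le:cross}
Let the law of $X$ have a density with respect to that of $Y$, and let this density ratio be unimodal (possibly monotone). If $P[X\leq t_0]=P[Y\leq t_0]\in(0,1)$, then
\[
P[X\leq t]\leq P[Y\leq t]\ \text{ for }t\leq t_0,\qquad P[X>t]\leq P[Y>t]\ \text{ for }t\geq t_0.
\]
\end{lemma}

\begin{proof}
Suppose that the first inequality fails at some $t<t_0$. Then the ratio exceeds $1$ somewhere in $(-\infty,t]$ and is less than $1$ somewhere in $(t,t_0]$. By unimodality it is less than $1$ to the right of $t_0$, which contradicts $P[X>t_0]=P[Y>t_0]>0$. The second inequality is proved symmetrically.
\end{proof}

\begin{lemma}
\label{le:star}
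If $F_m(z)=F_{m+1}(z')\in(0,1)$, then $F_m(vz)\leq F_{m+1}(vz')$ for $0<v\leq1$, and the reverse inequality holds for $v\geq1$. In particular, $z\beta_m(z)\geq z'\beta_{m+1}(z')$.
\end{lemma}

\begin{proof}
By \eqref{eq:id1}, $z'<z$. Put $j=m-k$. The density ratio of $X=B_m/z$ to $Y=B_{m+1}/z'$ is proportional to $(1-zv)^j/(1-z'v)^{j+1}$ for $v<1/z$, and is zero beyond. Its logarithmic derivative has the sign of $(j+1)z'-jz-zz'v$, so it is unimodal. Lemma~\ref{le:cross} applies with $t_0=1$. The last assertion follows by comparing derivatives at $v=1$.
\end{proof}

The following lemma will control underestimation.

\begin{lemma}
\label{le:under}
Let $0<g'\leq g<1$, and define $u$ and $u'$ by $\gamma(k,u)=F_m(g)$ and $\gamma(k,u')=F_{m+1}(g')$. If $u'\geq u$, then
\begin{equation}
\label{eq:under}
(m+1)\int_{g'}^g\frac{\bar F_m(q)}{\bar F_m(g)}\diff q-g\geq-(u'-u).
\end{equation}
\end{lemma}

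\begin{proof}
Let $\lambda=-\log(1-g)$. It is first shown that
\begin{equation}
\label{eq:spacing}
F_{m+1}(g)\geq\gamma(k,u+\lambda).
\end{equation}
The variables $X=\lambda G_k/u$ and $Y=-\log(1-B_m)$ satisfy $P[X\leq\lambda]=P[Y\leq\lambda]$. Their density ratio is $(t/(1-e^{-t}))^{k-1}$ times the exponential of an affine function of $t$. It is log-concave, since the second derivative of $\log(t/(1-e^{-t}))$ is $(2\sinh(t/2))^{-2}-t^{-2}<0$. By Lemma~\ref{le:cross}, the law of $Y$ conditioned on $(0,\lambda]$ is stochastically smaller than that of $X$, and its law conditioned on $(\lambda,\infty)$ is stochastically larger. Hence
\[
\E[e^{-Y};Y\leq\lambda]\geq\E[e^{-X};X\leq\lambda],\qquad
\E[e^{-Y};Y>\lambda]\leq\E[e^{-X};X>\lambda].
\]
Multiplying the densities of $Y$ and $X$ by $e^{-t}$ and normalizing gives those of $-\log(1-B_{m+1})$ and $\lambda G_k/(u+\lambda)$. By the last display, the former assigns at least as much probability to $(0,\lambda]$ as the latter. This is \eqref{eq:spacing}.

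For $\theta\in[0,g]$, let $S_\theta$ be the sum of a $\Bin(m,g)$ variable and an independent Bernoulli variable with parameter $\theta$. The probability $P[S_\theta\geq k]$ is affine in $\theta$, with values $F_m(g)$ at $0$ and $F_{m+1}(g)$ at $g$. On the other hand, $\gamma(k,u-\log(1-\theta))$ is convex in $\theta$, as its derivative is $e^{-u}(u-\log(1-\theta))^{k-1}/(k-1)!$. Comparing the two functions at the endpoints by means of \eqref{eq:spacing} gives
\[
P[S_\theta\geq k]\geq\gamma(k,u-\log(1-\theta))\geq\gamma(k,u+\theta),\qquad\theta\in[0,g].
\]
Since $F_m(g)\leq F_{m+1}(g')\leq F_{m+1}(g)$, a value $\theta\in[0,g]$ can be fixed such that $P[S_\theta\geq k]=F_{m+1}(g')$. For this value,
\begin{equation}
\label{eq:theta}
\theta\leq u'-u.
\end{equation}

For $0\leq i\leq m+1$,
\[
P[S_\theta=i]=P[\Bin(m+1,g)=i]\left(\frac{(1-\theta)(m+1-i)}{(1-g)(m+1)}+\frac{\theta i}{g(m+1)}\right).
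\]
The ratio of this to $P[\Bin(m+1,g')=i]$ is a geometric sequence times a nonnegative affine one, and so it is unimodal. Let $J(q)=\E[(k-\Bin(m+1,q))_+]$. Lemma~\ref{le:cross} with $t_0=k-1$, summed over $t=0,\ldots,k-1$, gives
\[
J(g')\geq\E[(k-S_\theta)_+]=J(g)+(g-\theta)\bar F_m(g).
\]
As $J'(q)=-(m+1)\bar F_m(q)$, this inequality and \eqref{eq:theta} imply \eqref{eq:under}.
\end{proof}

To control overestimation, define, for $m\in\mathbb N$ and $0<\kappa\leq m$,
\[
y_m(\kappa)=\left(\frac{\Gamma(m+1)}{\Gamma(m+1-\kappa)}\right)^{1/\kappa},\qquad
\alpha_m(\kappa)=\left(\frac{y_m(\kappa)}{m+1}\right)^{1/(\kappa+1)}.
\]
Note that $y_m(\kappa)/m\to1$ as $m\to\infty$, and that
\begin{equation}
\label{eq:yratio}
y_{m-1}(\kappa)/y_m(\kappa)=(1-\kappa/m)^{1/\kappa}\qquad\text{for }\kappa\leq m-1.
\end{equation}

\begin{lemma}
\label{le:gamma}
The function $\alpha_m$ is decreasing on $(0,m]$, and $m-\kappa<y_m(\kappa)<m+1$. Moreover, with $\sigma=1/(\kappa+1)$,
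\begin{equation}
\label{eq:gamma}
y_m(\kappa)^\sigma(m-\kappa)^{1-\sigma}+\kappa<(m+1)\alpha_m(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
The digamma function $\psi$ is concave and satisfies the classical bounds $\log(s-1/2)<\psi(s)<\log s$ for $s>1/2$. Since $\log y_m(\kappa)$ is the average of $\psi$ over $[m+1-\kappa,m+1]$, the bounds on $y_m(\kappa)$ follow.

The function $h(t)=\log(m+1)-\psi(m+1-t)$ is convex on $[-1/2,m]$, and $h(-1/2)<0$. Thus $h(t)/(2t+1)$ is increasing on $[0,m]$. So is its weighted average
\[
\frac{\int_0^\kappa h(t)\diff t}{\int_0^\kappa(2t+1)\diff t}=-\log\alpha_m(\kappa).
\]

The average of a concave function over an interval does not increase when the interval is enlarged about its midpoint. Therefore
\[
\log y_m(\kappa)>\frac1\kappa\int_{m+1/2-\kappa}^{m+1/2}\log s\diff s\geq\frac1{\kappa+1}\int_{m-\kappa}^{m+1}\log s\diff s.
\]
By Jensen's inequality,
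\[
y_m(\kappa)^{-\sigma}<\frac1{\kappa+1}\int_{m-\kappa}^{m+1}s^{-\sigma}\diff s=\frac{(m+1)^{1-\sigma}-(m-\kappa)^{1-\sigma}}\kappa,
\]
which is equivalent to \eqref{eq:gamma}.
\end{proof}

\begin{lemma}
\label{le:over}
Let $\Omega>0$, and define $z_m$ by $F_m(z_m)=\gamma(k,\Omega)$ for $m\geq k$. For all $p\in(0,1)$,
\begin{equation}
\label{eq:over}
k\E[(z_{N-1}/p-1)_+]<\int_0^\Omega\gamma(k,u)\diff u=k\E[(\Omega/G_r-1)_+].
\end{equation}
\end{lemma}

\begin{proof}
The equality holds because both of its sides are $\E[(\Omega-G_k)_+]$. The sequence $z_m$ is decreasing, with $mz_m\to\Omega$. If $p>z_k$ the left-hand side of \eqref{eq:over} is zero. Assume then that $p\leq z_k$, and let $n$ be the largest index such that $z_n\geq p$.

The first step is to compare consecutive quantiles. The function $e_m(q)=q\beta_m(q)/F_m(q)$ is nonincreasing on $(0,1)$, because
\[
\frac1{e_m(q)}=\int_0^1v^{k-1}\left(\frac{1-vq}{1-q}\right)^{m-k}\diff v.
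\]
Let $\kappa_m=e_m(z_m)$. Then $\kappa_k=k$, and $\kappa_m$ is nonincreasing in $m$ by Lemma~\ref{le:star}. Since $e_m\geq\kappa_m$ on $(0,z_m]$,
\begin{equation}
\label{eq:power}
F_m(vq)\leq v^{\kappa_m}F_m(q)\qquad\text{for }0<q\leq z_m,\ 0<v\leq1.
\end{equation}
For $m>k$, it follows from \eqref{eq:id1} and \eqref{eq:power} that
\[
1-\frac{\kappa_m}m=\frac{F_{m-1}(z_m)}{F_{m-1}(z_{m-1})}\leq\left(\frac{z_m}{z_{m-1}}\right)^{\kappa_{m-1}}\leq\left(\frac{z_m}{z_{m-1}}\right)^{\kappa_m}.
\]
The right-hand side of \eqref{eq:yratio} decreases with $\kappa$. Consequently
\begin{equation}
\label{eq:zy}
z_{m-1}y_{m-1}(\kappa)\leq z_my_m(\kappa)\qquad\text{for }m>k,\ \kappa_m\leq\kappa\leq k.
\end{equation}
Using this with $\kappa=\kappa_n$ for all $m>n$, and likewise iterating Lemma~\ref{le:star}, gives in the limit
\begin{equation}
\label{eq:future}
z_ny_n(\kappa_n)\leq\Omega,\qquad F_n(vz_n)\leq\gamma(k,v\Omega)\quad\text{for }0<v\leq1.
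\end{equation}

The second step is to prove by induction that, for $k\leq m\leq n$,
\begin{equation}
\label{eq:A}
A_m:=\frac1{F_m(p)}\sum_{i=k}^m(F_i(p)-F_{i-1}(p))\,iz_i<(m+1)z_m\alpha_m(\kappa_m).
\end{equation}
For $m=k$ this is \eqref{eq:gamma} with $\kappa=m=k$. For $m>k$, write $\kappa=\kappa_m$ and $c=(y_m(\kappa)/(m-\kappa))^{1/(\kappa+1)}$, so that $c>1$. The induction hypothesis, the monotonicity of $\alpha_{m-1}$, \eqref{eq:zy} and \eqref{eq:yratio} give
\[
A_{m-1}<mz_{m-1}\alpha_{m-1}(\kappa)\leq mz_m\frac{y_m(\kappa)}{y_{m-1}(\kappa)}\,\alpha_{m-1}(\kappa)=c\,mz_m.
\]
Since $p\leq z_m$, the weight $w=F_{m-1}(p)/F_m(p)=1-e_m(p)/m$ is at most $1-\kappa/m$. Hence
\[
A_m=wA_{m-1}+(1-w)mz_m\leq mz_m(1+w(c-1))\leq z_m((m-\kappa)c+\kappa),
\]
and \eqref{eq:A} follows from \eqref{eq:gamma}.

To conclude, let $\alpha=\alpha_n(\kappa_n)$, which is less than $1$. By \eqref{eq:id1} and \eqref{eq:id2} respectively,
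\[
k\sum_{m=k}^nf_m(p)\frac{z_m}p=A_nF_n(p),\qquad k\sum_{m=k}^nf_m(p)=(n+1)\int_0^pq\beta_n(q)\diff q.
\]
Subtracting, and using \eqref{eq:A}, \eqref{eq:power} and \eqref{eq:future} in turn,
\begin{align*}
k\E[(z_{N-1}/p-1)_+]&<(n+1)\int_0^p(\alpha z_n-q)\beta_n(q)\diff q\leq(n+1)\int_0^{\alpha z_n}F_n(q)\diff q\\
&\leq(n+1)\alpha^{\kappa_n+1}z_n\int_0^1F_n(vz_n)\diff v\\
&=z_ny_n(\kappa_n)\int_0^1F_n(vz_n)\diff v\leq\Omega\int_0^1\gamma(k,v\Omega)\diff v.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $g_m$ for $g^*_m$, and $\eta$ for the risk of $\hat p^*$. The limit in \eqref{eq:main} follows from \eqref{eq:limit} and Proposition~\ref{pr:def}. Recall that $\Phi_m(g)=\E[L'(g/B_m)]$ has the sign of $g-g_m$.

\emph{The inequality \eqref{eq:main} under (A).} Let $\tau_m=F_m(g_m)$, and define $\Omega_m$ by $\gamma(k,\Omega_m)=\tau_m$. Since $mg_m\to\Omega^*$, also $\Omega_m\to\Omega^*$.

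The sequence $\Omega_m$ is nondecreasing. To see this, take $z'$ such that $F_{m+1}(z')=\tau_m$. By Lemma~\ref{le:star}, $\max\{B_{m+1}/z',1\}$ is stochastically larger than $\max\{B_m/g_m,1\}$. The function $v\mapsto L'(1/v)$ is nonincreasing, and by (A) it is constant on $(0,1]$. Therefore $\Phi_{m+1}(z')\leq\Phi_m(g_m)=0$. Thus $g_{m+1}\geq z'$, that is, $\tau_{m+1}\geq\tau_m$.

Decompose $L=L_++L_-$ with $L_+(x)=b(x-1)_+$. Both parts belong to $\mathcal C$. Let $\eta_\pm$ and $\bar\eta_\pm$ be the corresponding risks and asymptotic risks. Fix $p$, and let $n\geq k$ be the smallest index such that $g_n<p$.

Only indices $m<n$ contribute to $\eta_+(p)$, and for these $F_m(g_m)\leq\gamma(k,\Omega_n)$. Lemma~\ref{le:over} with $\Omega=\Omega_n$ therefore gives $k\eta_+(p)<b\int_0^{\Omega_n}\gamma(k,u)\diff u$, or
\begin{equation}
\label{eq:plus}
k(\bar\eta_+(\Omega^*)-\eta_+(p))>b\int_{\Omega_n}^{\Omega^*}\gamma(k,u)\diff u.
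\end{equation}

Now apply Lemma~\ref{le:identity} to $L_-$, and denote the terms of the series by $T_m^-$. If $m<n$, both $L_-$ and $L_-'$ vanish at $g_m/q$ for $q<p$, so that $T^-_m\geq0$. For $m\geq n$ it will be shown that
\begin{equation}
\label{eq:Tminus}
T_m^-\geq-b\tau_m(\Omega_{m+1}-\Omega_m).
\end{equation}
Being convex and zero on $[1,\infty)$, the function $L_-$ can be written as $L_-(x)=\int(\xi-x)_+\,\mu(\mathrm d\xi)$ for a measure $\mu$ on $(0,1]$, with $L_-'(x)=-\mu(\{\xi>x\})$. Applying Tonelli's theorem to each of the three terms in \eqref{eq:t} gives $T^-_m=\int T_m^\xi\,\mu(\mathrm d\xi)$, where $T_m^\xi$ corresponds to the loss $(\xi-x)_+$.

Put $s=g_m/\xi\geq g_m$ and $\rho=g_{m+1}/g_m<1$. For the loss $(\xi-x)_+$,
\[
t_m(q)=\begin{cases}(m+1)\xi\,(q-\rho s)_+&\text{if }q\leq s,\\ -\Delta_m&\text{if }q>s.\end{cases}
\]
If $s\geq p$, then $T_m^\xi\geq0$. If $s<p$, integration by parts gives
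\[
T_m^\xi=D(s)\bar F_m(s)-\Delta_m(F_m(p)-F_m(s))\geq(D(s)-\Delta_m)(F_m(p)-F_m(s)),
\]
where
\[
D(s)=(m+1)g_m\int_\rho^1\left(\frac{\bar F_m(vs)}{\bar F_m(s)}-1\right)\diff v\geq0.
\]
The density $\beta_m$ is log-concave, so its hazard rate $\chi=\beta_m/\bar F_m$ is nondecreasing. Thus $\log(\bar F_m(vs)/\bar F_m(s))=\int_v^1s\chi(ws)\diff w$ is nondecreasing in $s$, and so is $D(s)$. By Lemma~\ref{le:under},
\[
D(s)-\Delta_m\geq D(g_m)-\Delta_m=(m+1)\int_{g_{m+1}}^{g_m}\frac{\bar F_m(q)}{\bar F_m(g_m)}\diff q-g_m\geq-(\Omega_{m+1}-\Omega_m).
\]
In either case, $T^\xi_m\geq-(\Omega_{m+1}-\Omega_m)P[B_m>g_m/\xi]$. Furthermore, by \eqref{eq:bayes},
\[
\int P[B_m>g_m/\xi]\,\mu(\mathrm d\xi)=-\E[L_-'(g_m/B_m)]=\E[L_+'(g_m/B_m)]=b\tau_m.
\]
This proves \eqref{eq:Tminus}. Summing over $m$,
\begin{equation}
\label{eq:minus}
k(\bar\eta_-(\Omega^*)-\eta_-(p))\geq-b\sum_{m=n}^\infty\gamma(k,\Omega_m)(\Omega_{m+1}-\Omega_m)\geq-b\int_{\Omega_n}^{\Omega^*}\gamma(k,u)\diff u.
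\end{equation}
Adding \eqref{eq:plus} and \eqref{eq:minus} yields $\eta(p)<\eta^*$.

\emph{The inequality \eqref{eq:main} under (B).} The variable $B_{m+1}$ is distributed as $B_mV$, where $V$ is an independent beta variable with parameters $m+1$ and $1$, so that $\E[1/V]=(m+1)/m$. Jensen's inequality, applied conditionally on $B_m$, gives $\Phi_{m+1}(mg_m/(m+1))\leq\Phi_m(g_m)=0$. Hence $\Delta_m\geq0$. Also, $\int_0^p\beta_m(q)L'(g_m/q)\diff q\geq0$, because the integrand changes sign once, from positive to negative, and has integral $0$ over $(0,1)$. By \eqref{eq:tangent}, all terms in \eqref{eq:identity} are nonnegative, and by Lemma~\ref{le:strict} they are not all zero.

\emph{Admissibility and the lower bound.} Neither (A) nor (B) is assumed in this part. Only competitors with finite risk need be considered. Since $L$ grows at least linearly, such an estimator has finite conditional expectation given $N$, and replacing it by this expectation does not increase the risk. It may thus be taken to be $x_{N-1}/(N-1)$ for a positive sequence $(x_m)$. Let $\eta_x$ be its risk, and let $x_m^*=mg_m$. For $0\leq\epsilon\leq1$ define the convex functions
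\[
\Lambda_{m,\epsilon}(x)=\E[(mB_m)^{1+\epsilon}L(x/(mB_m))].
\]
Note that $\Lambda_{m,0}'(x)=\Phi_m(x/m)$, so $x_m^*$ is the unique minimizer of $\Lambda_{m,0}$. By \eqref{eq:id1}, for $\epsilon>0$,
\begin{equation}
\label{eq:bayesrisk}
k\int_0^1p^{\epsilon-1}\eta_x(p)\diff p=\sum_{m=k}^\infty m^{-1-\epsilon}\Lambda_{m,\epsilon}(x_m),
\end{equation}
and this is finite for the sequence $(x_m^*)$. It will be shown that
\begin{equation}
\label{eq:regret}
R_\epsilon:=\sum_{m=k}^\infty m^{-1-\epsilon}\left(\Lambda_{m,\epsilon}(x^*_m)-\inf\Lambda_{m,\epsilon}\right)\to0\qquad\text{as }\epsilon\to0.
\end{equation}

The numbers $x^*_m$ lie in a compact subset of $(0,\infty)$, and $|u^\epsilon-1|\leq\epsilon(1+u)|\log u|$ for $u>0$. The bounds on $L'$ and on the density of $mB_m$ therefore give a constant $C_1$, independent of $m$ and $\epsilon$, such that
\begin{equation}
\label{eq:perturb}
|\Lambda'_{m,\epsilon}(x)-\Lambda'_{m,0}(x)|\leq C_1\epsilon\qquad\text{for }x^*_m/2\leq x\leq2x^*_m.
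\end{equation}
Fix $\delta\in(0,1/2)$. The numbers $\Lambda_{m,0}'((1+\delta)x^*_m)$ are positive and converge to $k\bar\eta'((1+\delta)\Omega^*)>0$, so they are bounded away from zero. Similarly, the numbers $\Lambda_{m,0}'((1-\delta)x^*_m)$ are negative and bounded away from zero. By \eqref{eq:perturb}, for sufficiently small $\epsilon$ every $\Lambda_{m,\epsilon}$ attains its minimum within $\delta x_m^*$ of $x^*_m$. Convexity then gives
\[
\Lambda_{m,\epsilon}(x^*_m)-\inf\Lambda_{m,\epsilon}\leq\delta x_m^*\,|\Lambda'_{m,\epsilon}(x_m^*)|\leq C_1\epsilon\delta x_m^*.
\]
Since $\sum_mm^{-1-\epsilon}\leq1+1/\epsilon$ and $\delta$ is arbitrary, \eqref{eq:regret} follows.

Suppose that $\eta_x(p)\leq\eta(p)$ for all $p$. Then \eqref{eq:bayesrisk} implies that, for each $m$,
\[
\Lambda_{m,\epsilon}(x_m)-\Lambda_{m,\epsilon}(x^*_m)\leq m^{1+\epsilon}R_\epsilon.
\]
Letting $\epsilon\to0$ shows that $x_m$ minimizes $\Lambda_{m,0}$, so $x_m=x^*_m$ for all $m$. Thus $\hat p^*$ is admissible. Lastly, for any sequence $(x_m)$, \eqref{eq:bayesrisk} gives
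\[
\sup_p\eta_x(p)\geq\epsilon\int_0^1p^{\epsilon-1}\eta_x(p)\diff p\geq\epsilon\int_0^1p^{\epsilon-1}\eta(p)\diff p-\epsilon R_\epsilon/k.
\]
As $\epsilon\to0$ the probability density $\epsilon p^{\epsilon-1}$ concentrates at $0$, where $\eta$ tends to $\eta^*$. Hence $\sup_p\eta_x(p)\geq\eta^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gain}]
For both losses, $\tilde\eta$ is a value of $\bar\eta$ on $[r-1,r]$, and $\bar\eta=aU+bV$, where $U$ and $V$ are positive continuous functions that do not depend on $a$ or $b$, with $U(\infty)=V(0+)=0$. Under the normalization $a+b=1$, it follows that $\tilde\eta$ is bounded away from zero, whereas $\eta^*\to0$ as $a\to0$ or $b\to0$. This proves the first assertion.

For the second, fix $t\in\mathbb R$ and put $\Omega=r+t\sqrt r$. As $r\to\infty$, the variables $\sqrt r(\Omega/G_r-1)$ and $\sqrt r(1-G_r/\Omega)$ have bounded second moments and converge in distribution to $t-Z$, with $Z$ standard normal. Thus, for both losses,
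\[
\sqrt r\,\bar\eta(r+t\sqrt r)\to W(t)=\E[a(Z-t)_++b(t-Z)_+].
\]
These functions of $t$ are convex, so the convergence is locally uniform. Since $W$ has the unique minimizer $\zeta$, the minima converge as well. Therefore $\sqrt r\,\tilde\eta\to W(0)=(a+b)/\sqrt{2\pi}$ and $\sqrt r\,\eta^*\to W(\zeta)=(a+b)\exp(-\zeta^2/2)/\sqrt{2\pi}$.
\end{proof}

\end{document}
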